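# Noise Must Be Injected More Than Once: The Price of One-Shot Perturbation in Differentially Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient perturbation adds privacy noise at every step of training, whereas output perturbation adds it once. The known guarantees for output perturbation are polynomially worse. This leaves open whether a more stable solver, a richer statistic or better post-processing could close the gap. We prove that none of them can.

Consider any mechanism that adds Gaussian noise to a low-sensitivity statistic and post-processes the result. The statistic may be nonlinear and of any dimension, and computation is unlimited. In high dimension, we determine the optimal excess empirical risk of such mechanisms up to constants, for convex, smooth and strongly convex losses. It equals that of plain output perturbation.

We then allow several adaptively chosen statistics. Let $\gamma$ be the optimal rate for convex losses. Every fixed number of rounds loses a polynomial factor in $1/\gamma$, even for quadratic losses. To attain the optimal rate, $\Theta(\log\log(1/\gamma))$ rounds of noise injection are necessary and sufficient.

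## 1 Introduction

Differential privacy (DP) [Dwork et al., 2006] limits what a trained model reveals about any one record. In *differentially private empirical risk minimization* (DP-ERM), a trusted curator privately minimizes the average of $n$ convex losses in $p$ variables.

The classical methods differ in when the noise enters. *Output perturbation* [Chaudhuri et al., 2011; Zhang et al., 2017; Lowy and Razaviyayn, 2021] solves the problem and then perturbs the solution. *Objective perturbation* [Chaudhuri et al., 2011] minimizes a randomly tilted objective. *Gradient perturbation* [Bassily et al., 2014] perturbs every update.

Write $\gamma\asymp\sqrt{p\log(1/\delta)}/(n\epsilon)$. Gradient perturbation has excess risk $O(\gamma)$. Output perturbation has excess risk $O(\gamma^{1/2})$, or $O(\gamma^{2/3})$ for smooth losses. For smooth, strongly convex losses it pays an extra factor of the condition number.

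Yu et al. [2020] asked for a theory that explains the advantage of gradient perturbation. They attribute it to the interaction between the noise and the subsequent optimization steps, and they support this view with improved upper bounds. A separation also requires a lower bound for the competing methods. The usual lower bounds apply equally to all private algorithms, so they cannot provide one.

Moreover, perturbing the minimizer is only one way to add noise once. One could perturb sufficient statistics, a sketch, a regularization path or an embedding of the entire objective, and then denoise. This leads to the following question.

> Is it necessary to return to the data after noise has been added, and if so, how many times?

We study mechanisms that release $r$ adaptively chosen statistics with Gaussian noise. The only restriction on a statistic is its sensitivity. Our contributions, all for $p\gtrsim\gamma^{-4}$, are as follows.

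- We determine the optimal risk of one-round mechanisms up to constants (Theorem 1). No choice of statistic or post-processing improves on output perturbation.
- We show that $r$ rounds achieve risk $O(\gamma^{1-2^{-r}})$ (Theorem 2) and cannot achieve $o(\gamma^{1-10^{-r-1}})$ (Theorem 3). Hence the optimal rate takes $\Theta(\log\log(1/\gamma))$ rounds.
- We introduce a *forking* argument, which runs many copies of a mechanism that share half of one round's noise. Each copy is as accurate as the original, but that round reveals little more to all the copies together than to one.

| Mechanism | Convex | $\beta$-smooth | $\mu$-S.C. | Both |
|---|---|---|---|---|
| Gradient perturbation, upper bound | $\gamma$ | $\gamma$ | $\gamma^2/\mu$ | $\gamma^2/\mu$ |
| Output perturbation, upper bound | $\gamma^{1/2}$ | $\beta^{1/3}\gamma^{2/3}$ | $\gamma/\mu$ | $\beta\gamma^2/\mu^2$ |
| **Any one round, lower bound (Theorem 1)** | $\gamma^{1/2}$ | $\beta^{1/3}\gamma^{2/3}$ | $\gamma/\mu$ | $\beta\gamma^2/\mu^2$ |
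| $r$ rounds, upper bound (Theorem 2) | $\gamma^{1-2^{-r}}$ | $\gamma^{1-2^{-r}}$ | | |
| **Any $r$ rounds, lower bound (Theorem 3)** | $\gamma^{1-10^{-r-1}}$ | $\gamma^{1-10^{-r-1}}$ | | |

*Table 1: Expected excess empirical risk, up to constants, for 1-Lipschitz losses on the unit ball. S.C. means strongly convex. In the first three rows, take the smallest entry whose assumptions hold.*

To our knowledge, these are the first lower bounds for convex DP-ERM that depend on the number of noise injections while allowing a trusted curator to compute arbitrary statistics.

## 2 Preliminary

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^p$. We identify a record with its loss function, so a dataset is $D=(f_1,\dots,f_n)$ and its objective is $F=\frac1n\sum_i f_i$. All losses are convex and 1-Lipschitz on $\mathcal B$. The class $\mathcal F(\beta,\mu)$ consists of those that are also $\beta$-smooth and $\mu$-strongly convex. The values $\beta=\infty$ and $\mu=0$ impose no condition.

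**Definition 1 ($r$-round Gaussian mechanism).** Fix $\omega\in(0,1]$. In round $\ell=1,\dots,r$, the mechanism computes
$$Y_\ell=\Phi_\ell(D;Y_{<\ell})+Z_\ell,\qquad Z_\ell\sim\mathcal N(0,I).$$
Here $\Phi_\ell$ is any measurable map into a Euclidean space of any finite dimension. For every history $Y_{<\ell}$, replacing one record changes $\Phi_\ell$ by at most $\omega_\ell$ in norm, and $\sum_\ell\omega_\ell^2\le\omega^2$. The output is any measurable function $x=\psi(Y_1,\dots,Y_r)\in\mathcal B$.

Such a mechanism satisfies $\omega^2/2$-zero-concentrated DP [Bun and Steinke, 2016]. For $\epsilon\le1$ and $\delta\le 1/e$, it is therefore $(\epsilon,\delta)$-DP when $\omega=\epsilon/(2\sqrt{\log(1/\delta)})$.

The maps may also depend on a data-independent random seed. Our lower bounds use fixed distributions over datasets, so we may fix this seed. Define
$$\gamma=\frac{\sqrt p}{n\omega},\qquad
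\mathrm{Risk}_r(\beta,\mu)=\inf_{\text{mechanisms}}\ \sup_{D\in\mathcal F(\beta,\mu)^n}\mathbb E\Big[F(x)-\min_{\mathcal B}F\Big].$$

Gradient descent with $T$ perturbed gradients is a $T$-round mechanism, and its gradient noise has second moment $4T\gamma^2$. With $T=\lceil\gamma^{-2}\rceil$, the standard bounds for stochastic gradient descent give the first row of Table 1.

The letters $c,C$ denote positive absolute constants. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We use four standard facts.

**(F1)** For any kernel $Q_E$, we have $I(U;V\mid E)\le\mathbb E\,\mathrm{KL}(P_{V\mid U,E}\,\|\,Q_E)$.

**(F2)** (Donsker–Varadhan.) If $U',V'$ are independent with the marginal laws of $U,V$, then
$$\mathbb E\,\varphi(U,V)\le I(U;V)+\log\mathbb E\,e^{\varphi(U',V')}.$$

**(F3)** A $k\times p$ standard Gaussian matrix has norm greater than $\sqrt k+\sqrt p+s$ with probability at most $e^{-s^2/2}$ [Davidson and Szarek, 2001]. In particular, if $k\le p$ and $A$ has i.i.d. centered Gaussian entries of variance at most 2, then $\mathbb E(\|A\|^2-16p)_+\le C$.

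**(F4)** [Araki and Yamagami, 1981.] For matrices $X,\hat X$ of the same size,
$$\|(XX^\top)^{1/2}-(\hat X\hat X^\top)^{1/2}\|_F\le\sqrt2\,\|X-\hat X\|_F.$$

## 3 Main Results

We first set up the forking argument. We then treat one round, and finally several rounds.

### 3.1 Splitting the Noise

Our hard objectives have a narrow valley around the kernel of a random matrix, with a gentle random slope along the valley. Privacy forces an output that follows the slope to fluctuate in many directions. Accuracy forces these fluctuations to stay inside the valley. Post-processing cannot arrange both, because the noisy statistic carries too little information about the matrix. A further round can move the point back into the valley, but it adds noise of its own, which a narrower valley detects.

To make this precise, we write
$$Z_\ell=Z_\ell^++Z_\ell^-,\qquad Z_\ell^+,Z_\ell^-\ \text{independent }\mathcal N(0,I/2).$$
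Copies of the mechanism will share $Z_\ell^+$ and redraw $Z_\ell^-$.

We need two known tools. The first is the usual group privacy bound. The second is a form of the bias bound of Russo and Zou [2016].

**Lemma 1.** *Let $D,D'$ differ in at most $t$ records. Starting from any common history, the KL divergence between their subsequent transcripts is at most $\omega^2t^2$. This remains true conditionally on the value of $Z^+_\ell$ in any of these rounds.*

*Proof.* In round $\ell$ the means differ by at most $t\omega_\ell$, and the remaining noise has variance at least $1/2$. The conditional divergence is therefore at most $t^2\omega_\ell^2$. Sum over the rounds by the chain rule. ∎

**Lemma 2.** *Let $G$ have i.i.d. standard Gaussian or uniform $\pm1$ entries, and let it be independent of $E$. For any random $H$ of the same shape,*
$$|\mathbb E\langle H,G\rangle|\le\sqrt{2\,I(G;H\mid E)\ \mathbb E\|H\|_F^2}.$$

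*Proof.* Independence gives $I(G;H)\le I(G;H\mid E)$. Apply (F2) to $\varphi=s\langle H,G\rangle-s^2\|H\|_F^2/2$, whose exponential has mean at most 1 under the product law. Then optimize over $s\in\mathbb R$. ∎

### 3.2 The Exact Utility of One Round

**Theorem 1.** *There are absolute constants $\gamma_0,C_0>0$ such that the following holds. If $\gamma\le\gamma_0$, $p\ge C_0\gamma^{-4}$, $\beta\in[1,\infty]$ and $\mu\in[0,1/2]$, then*
$$\mathrm{Risk}_1(\beta,\mu)=\Theta\left(\min\left\{\gamma^{1/2},\ \beta^{1/3}\gamma^{2/3},\ \frac{\gamma}{\mu},\ \frac{\beta\gamma^2}{\mu^2}\right\}\right).$$
*The upper bound is attained by output perturbation.*

*Proof.* Put
$$h(s)=\min\{s,\beta s^2\},\qquad \lambda_0=\min\{\gamma^{1/2},\beta^{1/3}\gamma^{2/3}\},\qquad\lambda=\max\{\lambda_0,2\mu\}.$$
Then $h(\gamma/\lambda_0)=\lambda_0$, $\gamma\le\lambda\le1$ and $h(\gamma/\lambda)\le\lambda$. The claimed rate is within a factor 4 of $h(\gamma/\lambda)$.

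**Upper bound.** This is the classical analysis. If $2\mu<\lambda_0$, add $\lambda_0\|x\|^2/2$ to $F$, which costs at most $h(\gamma/\lambda)/2$. In either case the objective is now $\lambda/2$-strongly convex, so its minimizer $\hat x$ has sensitivity at most $4/(\lambda n)$.

Release $y=\hat x+\xi$, where $\xi$ is isotropic Gaussian with $\mathbb E\|\xi\|^2=\sigma^2$ and $\sigma=4\gamma/\lambda$. Let $x$ be the projection of $y$ onto $\mathcal B$. The Lipschitz condition gives $\mathbb E[F(x)-F(\hat x)]\le\sigma$. Also,
$$\mathbb E\|x-y\|\le\tfrac12\mathbb E(\|y\|^2-1)_+\le\sigma/\sqrt p+\sigma^2/2\le2\sigma^2 .$$
So smoothness gives $\mathbb E[F(x)-F(\hat x)]\le\|\mathbb Ex-\hat x\|+\beta\sigma^2/2\le3\beta\sigma^2$. The total risk is $O(h(\gamma/\lambda))$.

**Lower bound: parameters.** Set $\eta=2^{-8}$, $c_1=10^{-11}$ and
$$t=\lfloor\eta\sqrt p/\omega\rfloor,\qquad\tau=t/n,\qquad\rho=\tau/\lambda,\qquad q=\lfloor c_1\min\{1/\gamma,\beta/\lambda\}\rfloor .$$
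Note that $\eta\gamma/2\le\tau\le\eta\gamma$ and $h(\gamma/\lambda)=\min\{1/\gamma,\beta/\lambda\}\cdot\gamma^2/\lambda$.

Every loss will have the form $\frac12\big(\frac\lambda2\|x\|^2+g(x)\big)$, with $g$ convex, 1-Lipschitz and $\beta$-smooth. Such a loss lies in $\mathcal F(\beta,\mu)$. Unless specified otherwise, $g=0$.

Suppose first that $q=0$. Give $t$ records $g(x)=-\langle w,x\rangle$, with a common $w$ uniform on $\{\pm p^{-1/2}\}^p$. By (F1) and Lemmas 1 and 2,
$$\mathbb E\langle w,x\rangle\le\eta\,(2\mathbb E\|x\|^2)^{1/2}.$$
Hence $\mathbb E[2F(x)]\ge-\eta^2\tau^2/\lambda$, whereas $\min 2F=-\tau^2/(2\lambda)$. The risk is $\Omega(\gamma^2/\lambda)$, which is $\Omega(h(\gamma/\lambda))$ because $q=0$. From now on assume $q\ge1$.

**The instance.** Choose $q$ disjoint blocks of $\lfloor p/q\rfloor$ coordinates. Independently for each $i$, let $w_i$ be a uniformly random standard basis vector from block $i$. Group $i$ consists of $t$ records with $g(x)=-\langle w_i,x\rangle$. These groups use at most $n/2$ records.

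Let $M$ be an independent $k\times p$ standard Gaussian matrix, with $k=\lfloor p/2\rfloor$. Give $\lfloor n/2\rfloor$ further records $g(x)=H_\beta(\|Mx\|/\|M\|)$. Here $H_\beta(s)$ is the Huber function, equal to $\beta s^2/2$ for $s\le1/\beta$ and to $s-1/(2\beta)$ otherwise, with $H_\infty(s)=s$. It satisfies $H_\beta\ge h/2$. With $\bar w=\tau\sum_iw_i$,
$$2F(x)=\tfrac\lambda2\|x\|^2-\langle\bar w,x\rangle+\pi H_\beta(\|Mx\|/\|M\|),\qquad\pi\ge\tfrac13 .$$

Let $\Delta=\|\bar w\|^2/\lambda=q\lambda\rho^2$. Then $c\,h(\gamma/\lambda)\le\Delta\le\lambda$, so the projection of $\bar w/\lambda$ onto $\ker M$ lies in $\mathcal B$. The kernel is a uniformly random subspace of dimension at least $p/2$, so this point gives $\mathbb E\min2F\le-\Delta/4$.

Suppose that a mechanism has risk at most $\Delta/16$. Then $\mathbb E[2F(x)]\le-\Delta/8$, which implies
$$\mathbb E\langle\bar w,x\rangle\ge\Delta/8,\qquad \mathbb E\|x\|^2\le4q\rho^2,\qquad\mathbb E\,h(\|Mx\|/\|M\|)\le3\Delta .$$
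The second bound follows from $\frac\lambda2\mathbb E\|x\|^2\le\|\bar w\|(\mathbb E\|x\|^2)^{1/2}$. The third follows from $\langle\bar w,x\rangle-\frac\lambda2\|x\|^2\le\Delta/2$.

For a uniformly random group $i$, we get $\mathbb E\langle w_i,x\rangle\ge\rho/8$ and $\mathbb E\langle w_i,x\rangle^2\le4\rho^2$. By Cauchy–Schwarz,
$$\Pr[\langle w_i,x\rangle\ge\rho/16]\ge2^{-10}.\tag{1}$$
Next, $\Delta/h(\rho)=\max\{q\tau,q\lambda/\beta\}\le c_1$ and $h(\rho/1000)\ge10^{-6}h(\rho)$. Markov's inequality and (F3) give
$$\Pr[\|Mx\|>\rho\sqrt p/500]\le3\cdot10^6c_1+\Pr[\|M\|>2\sqrt p]\le2^{-12}.\tag{2}$$

**The fork.** Let $m=\lceil(\eta\gamma)^{-2}\rceil$. Draw $D$ and $Z^+$ once. Independently for each $j\le m$, pick a uniformly random group and replace its vector by a fresh draw $w^j$ from its block. Call the resulting dataset $D^j$, and put
$$Y^j=\Phi(D^j)+Z^++Z^{-,j},\qquad x^j=\psi(Y^j),\qquad X=(x^1,\dots,x^m).$$
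Each copy has the law of the original experiment, so it satisfies (1) and (2).

The copies together reveal little. Let $T=\Phi(D)+Z^+$. Any two datasets differ in at most $n$ records, so (F1) gives $I(D;T)\le\omega^2n^2$. Given $(D,T)$, the $Y^j$ are independent. Each is a mixture of laws $\mathcal N(T+v,I/2)$ with $\|v\|\le\omega t$. By (F1) with reference law $\mathcal N(T,I/2)^{\otimes m}$ and convexity of KL divergence,
$$I(M;X)\le\omega^2n^2+m\omega^2t^2\le2\eta^2mp=2^{-15}mp.\tag{3}$$

**Accurate copies must reveal more.** Let $V_j=\mathrm{span}(x^1,\dots,x^{j-1})$, and let $\Pi_j$ be the projection onto it. Call $j$ *good* if
$$\mathrm{dist}(x^j,V_j)\ge\rho/32\qquad\text{and}\qquad\|Mx^j\|\le\rho\sqrt p/500 .$$
The vector $w^j$ is independent of $V_j$ and uniform over at least $p/2$ basis vectors. Thus $\mathbb E\|\Pi_jw^j\|^2\le2m/p$. Since $\rho\ge\eta\gamma/2$ and $p\ge C_0\gamma^{-4}$, for large $C_0$ we have
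$$\Pr[\|\Pi_jw^j\|>\rho/32]\le2^{-12}.$$
Also $\mathrm{dist}(x^j,V_j)\ge\langle x^j,w^j\rangle-\|\Pi_jw^j\|$. Together with (1) and (2), this shows that the number $N$ of good indices satisfies $\mathbb EN\ge2^{-11}m$.

Now consider the product law, under which $M$ and $X$ are independent. Condition on $X$ and on the restriction of $M$ to $V_j$. This determines which earlier indices are good. The vector $Mx^j$ is conditionally Gaussian with covariance $\mathrm{dist}(x^j,V_j)^2I_k$. A ball has the largest Gaussian measure when it is centered at the mean. So $j$ is good with conditional probability at most
$$\Pr[\chi_k^2\le(32/500)^2p]\le\Pr[\chi^2_k\le k/100]\le(e/100)^{k/2}\le e^{-k}.$$
Therefore $\mathbb Ee^{kN}\le2^m$ under the product law. Applying (F2) to $\varphi=kN$ gives
$$2^{-11}mk\le I(M;X)+m\log2 .$$
For large $p$ this contradicts (3). The risk therefore exceeds $\Delta/16=\Omega(h(\gamma/\lambda))$. ∎

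**Remark 1.** When the last term of Theorem 1 is the smallest, every one-round mechanism is worse than gradient perturbation by a factor $\Omega(\beta/\mu)$. The extra condition number in the bound of Zhang et al. [2017] is thus unavoidable.

### 3.3 The Utility of Several Rounds

The upper bound is the iterative localization method of Feldman et al. [2020], run with a doubly exponential schedule.

> **Algorithm 1: Localization in $r$ rounds**
>
> 1. Set $u=\gamma^{2^{-r}}$, $\sigma_\ell=4^{-\ell}u^{2^\ell-1}$, $\lambda_\ell=2^{\ell+1}\gamma/\sigma_\ell$ and $y_0=0$.
> 2. For $\ell=1,\dots,r$:
>    - compute $\hat x_\ell=\arg\min_{x\in\mathcal B}F(x)+\frac{\lambda_\ell}2\|x-y_{\ell-1}\|^2$;
>    - release $y_\ell=\hat x_\ell+\mathcal N(0,\sigma_\ell^2I/p)$.
> 3. Output the projection of $y_r$ onto $\mathcal B$.

**Theorem 2.** *For all $r\ge1$ and $\gamma\le1$, we have $\mathrm{Risk}_r(\infty,0)\le17\,\gamma^{1-2^{-r}}$.*

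*Proof.* The sensitivity of $\hat x_\ell$ is at most $2/(\lambda_\ell n)$. After rescaling the noise to unit variance, this gives $\omega_\ell=2^{-\ell}\omega$, so Definition 1 is satisfied.

Let $\hat x_0$ minimize $F$. Comparing $\hat x_\ell$ with $\hat x_{\ell-1}$ in the $\ell$-th objective gives
$$\mathbb E[F(\hat x_\ell)-F(\hat x_{\ell-1})]\le\lambda_\ell\sigma_{\ell-1}^2/2=16\cdot2^{-\ell}\gamma/u .$$
The last noise vector costs at most $\sigma_r\le\gamma/u$. Summing proves the claim. ∎

The next theorem shows that the exponent cannot approach 1 faster than geometrically.

**Theorem 3.** *There is an absolute constant $\gamma_0>0$ such that the following holds. If $\gamma\le\gamma_0$, $p\ge\gamma^{-4}$ and $1\le r\le\frac14\log_2\log_2(1/\gamma)$, then*
$$\mathrm{Risk}_r(1,0)\ge\tfrac1{64}\,\gamma^{\,1-10^{-r-1}} .$$
*This holds even when every loss is a polynomial of degree at most two.*

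*Proof.* We use one valley for each round. Working backward from the last round, we show that an accurate output must be predictable, and then that a predictable output cannot follow the slope.

**Parameters.** Let $K=\lfloor\gamma^{-10^{-r-1}}\rfloor$. The bound on $r$ gives $\log_2(K+1)\ge\frac1{10}(\log_2(1/\gamma))^{1/6}$. By decreasing $\gamma_0$, we may assume that $K/r^2$ exceeds any given absolute constant. Define
$$\theta_1=K^{-3},\qquad\theta_{\ell+1}=\theta_\ell^{10},\qquad\vartheta=\theta_{r+1},\qquad R_\ell=\theta_\ell^2/K,\qquad m=\vartheta^{-2},\qquad b=\vartheta^{-4}.$$
Then $\vartheta\ge\gamma^{0.3}$, $R_\ell^2\ge\vartheta$ and $p\vartheta^2\ge1$.

The dataset has levels $0,\dots,r$. Level $\ell$ has $q_\ell$ groups, each consisting of $t_\ell$ identical records. For level 0, set
$$q_0=\vartheta^{-4},\qquad t_0=\lfloor\vartheta^2K\gamma n\rfloor,\qquad\Delta=\sqrt{q_0}\,t_0/n\in[K\gamma/2,\,K\gamma].$$
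For $\ell\ge1$, set
$$t_\ell=t_{\ell-1}/\theta_{\ell+1},\qquad q_\ell=\left\lfloor\frac{\Delta n}{rR_\ell^2t_\ell}\right\rfloor .$$
Since $t_\ell\le t_0/\vartheta^2=\Delta n$, we have $q_\ell\ge1$. The fraction $\pi_\ell=q_\ell t_\ell/n$ of records at level $\ell\ge1$ therefore satisfies
$$\frac{\Delta}{2rR_\ell^2}\le\pi_\ell\le\frac{\Delta}{rR_\ell^2}.\tag{4}$$
All levels together use a fraction at most $2K\gamma/\vartheta^2\le1$ of the records. The remaining records have zero loss. Finally, $\omega t_0\ge\vartheta^2\sqrt p\ge\vartheta^{-3}$, so
$$\sqrt b\le\vartheta\,\omega t_\ell\qquad\text{for all }\ell\ge0.\tag{5}$$

**The instance.** All the following random variables are independent. Group $i$ of level 0 has loss $-\langle w_i,x\rangle$, with $w_i$ uniform on $\{\pm p^{-1/2}\}^p$.

Let $k=\lfloor p/(2r)\rfloor$. For $\ell\ge1$, draw standard Gaussian $k\times p$ matrices $M_\ell$ and $G_{\ell,1},\dots,G_{\ell,q_\ell}$. Group $i$ of level $\ell$ has loss
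$$f_{\ell,i}(x)=\frac{\|A_{\ell,i}x\|^2}{2\max\{\|A_{\ell,i}\|^2,16p\}},\qquad A_{\ell,i}=M_\ell+R_\ell G_{\ell,i}.$$
All these losses lie in $\mathcal F(1,0)$. We call the $w_i$, $M_\ell$ and $G_{\ell,i}$ the *instance variables*. The *seed* of a group is its $w_i$ or $G_{\ell,i}$.

**Consequences of accuracy.** Put $\bar w=(t_0/n)\sum_iw_i$. We have $\mathbb E\|\bar w\|^2=\Delta^2$ and $\mathbb E\|\bar w\|^4\le3\Delta^4$, so $\Delta/2\le\mathbb E\|\bar w\|\le\Delta$.

The subspace $\bigcap_\ell\ker M_\ell$ is uniformly random and has dimension at least $p/2$. Let $x^\circ$ be the unit vector along the projection of $\bar w$ onto it. Then $\mathbb E\langle\bar w,x^\circ\rangle\ge\Delta/4$. Since $x^\circ$ is independent of the $G_{\ell,i}$, the quadratic losses contribute at most $\sum_\ell\pi_\ell R_\ell^2/32\le\Delta/32$ to $\mathbb EF(x^\circ)$.

Suppose that a mechanism has risk at most $\Delta/16$. Then $\mathbb EF(x)\le-\Delta/8$, and hence
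$$\mathbb E\langle\bar w,x\rangle\ge\Delta/8.\tag{6}$$
The quadratic losses contribute at most $\mathbb E\langle\bar w,x\rangle\le\Delta$ to $\mathbb EF(x)$. By (4), each level $\ell\geq 1$ has a group $i$ with $\mathbb Ef_{\ell,i}(x)\le2rR_\ell^2$. Moreover,
$$\|M_\ell x\|^2\le64p\,f_{\ell,i}(x)+2(\|A_{\ell,i}\|^2-16p)_++2R_\ell^2\|G_{\ell,i}\|^2 .$$
Using (F3) and $pR_\ell^2\ge1$, we obtain
$$\mathbb E\|M_\ell x\|^2\le CrpR_\ell^2.\tag{7}$$

> **Claim.** Let $1\le\ell\le r+1$, and let $U$ be the seed of any group of level $\ell-1$. Let $\mathcal C$ consist of all instance variables except $U$, together with $Y_{<\ell}$ and $Z_\ell^+$, where $Z^+_{r+1}=0$. There is a list $\mathcal L\subset\mathcal B$ of at most $e^b$ points, determined by $\mathcal C$, such that $\mathbb E\,\mathrm{dist}(x,\mathcal L)^2\le\theta_\ell^2$.

**The Claim implies the theorem.** Apply it with $\ell=1$ and $U=w_i$, and let $\hat x$ be the point of $\mathcal L$ nearest to $x$. Here $\mathcal C$ is independent of $w_i$. The size of the list gives $I(w_i;\hat x\mid\mathcal C)\le b$. Lemma 1 and (F1) give $I(w_i;x-\hat x\mid\mathcal C)\le\omega^2t_0^2$.

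Apply Lemma 2 to $\hat x$ and to $x-\hat x$, and then use (5):
$$\mathbb E\langle w_i,x\rangle\le\sqrt{2/p}\,\big(\sqrt b+\omega t_0\theta_1\big)\le3\omega t_0\theta_1/\sqrt p .$$
Summing over $i$ yields $\mathbb E\langle\bar w,x\rangle\le3\theta_1\Delta^2/\gamma\le3\Delta/K^2$, which contradicts (6). So the risk exceeds $\Delta/16\ge K\gamma/32$, which implies the stated bound.

It remains to prove the Claim, by downward induction on $\ell$. For $\ell=r+1$, take $\mathcal L=\{x\}$. Now fix $\ell\le r$ and a seed $U$ of level $\ell-1$. Assume the Claim for $\ell+1$ and every seed of level $\ell$. Abbreviate $M=M_\ell$, $R=R_\ell$, $q=q_\ell$, $G_i=G_{\ell,i}$ and $A_i=A_{\ell,i}$.

**Step 1: the fork.** Take $m$ conditionally independent copies of the experiment given $\mathcal C$. Explicitly, copy $j$ draws $U^j$ from the posterior of $U$ given the other instance variables and $Y_{<\ell}$. This defines a dataset $D^j$. The copy then computes
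$$Y_\ell^j=\Phi_\ell(D^j;Y_{<\ell})+Z_\ell^++Z_\ell^{-,j}$$
and runs the later rounds on $D^j$ with fresh noise. Each copy has the law of the original experiment.

Let $X$ be the $p\times m$ matrix with columns $x^1,\dots,x^m$, the outputs of the copies, and let $P=(XX^\top)^{1/2}$. We will show that the nuclear norm $\operatorname{tr}P$ of $X$ is small.

**Step 2: a fingerprinting identity.** The fork uses the variables of level $\ell$ only through $A_1,\dots,A_q$. This includes the posterior of $U$, which is its prior reweighted by the likelihood of $Y_{<\ell}$. Hence $P$ and $M$ are independent given $A_1,\dots,A_q$.

Given these matrices, $M$ has mean $\bar M=\sum_iA_i/(R^2+q)$ and independent entries of variance $R^2/(R^2+q)$. It follows that
$$\mathbb E\langle MP,M\rangle=\mathbb E\langle MP,\bar M\rangle+\frac{kR^2}{R^2+q}\,\mathbb E\operatorname{tr}P .$$
Substituting $(R^2+q)\bar M=qM+R\sum_iG_i$ gives
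$$k\,\mathbb E\operatorname{tr}P=\mathbb E\langle MP,M\rangle-\frac1R\sum_{i=1}^q\mathbb E\langle MP,G_i\rangle.\tag{8}$$

By the singular value decomposition, $P=XO$ for a matrix $O$ with $\|O\|\le1$. Thus $\langle MP,M\rangle=\langle MX,MO^\top\rangle\le\|M\|\sum_j\|Mx^j\|$. By (7), (F3) and Cauchy–Schwarz,
$$\mathbb E\langle MP,M\rangle\le C\sqrt r\,mpR.\tag{9}$$

**Step 3: what the copies know about one seed.** Fix $i$ and write $G=G_i$. Let $E$ consist of all instance variables except $U$ and $G$, and let
$$W=\Big(Y_{<\ell},\ \big(U^j,\,Y_\ell^j,\,Z_{\ell+1}^{+,j}\big)_{j\le m}\Big).$$
We show that
$$I(G;W\mid E)\le2\omega^2\big(t_\ell^2+mt_{\ell-1}^2\big).\tag{10}$$

Let $D^0$ be the dataset in which the group of $U$ is replaced by zero losses. It is determined by $(E,G)$. Put $T=\Phi_\ell(D^0;Y_{<\ell})+Z_\ell^+$. We reveal $Y_{<\ell}$, then $T$, and then the pairs $(U^j,Y^j_\ell)$, bounding each contribution by (F1).

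- Since $U$ is independent of $(E,G)$, Lemma 1 gives $I(G;Y_{<\ell}\mid E)\le I(G;Y_{<\ell}\mid E,U)\le\omega^2t_\ell^2$.
- Changing $G$ changes only $t_\ell$ records of $D^0$, so $I(G;T\mid E,Y_{<\ell})\le\omega^2t_\ell^2$.
- Conditioning on $(E,G,Y_{<\ell},T)$ is the same as conditioning on $\mathcal C$, so the pairs are then independent. Compare each with the product of the prior of $U$ and $\mathcal N(T,I/2)$. The expected divergence per pair is
$$I(U;Y_{<\ell}\mid E,G)+\mathbb E\|\Phi_\ell(D^j;Y_{<\ell})-\Phi_\ell(D^0;Y_{<\ell})\|^2\le2\omega^2t_{\ell-1}^2 .$$

The vectors $Z_{\ell+1}^{+,j}$ are independent of all these variables. The chain rule proves (10).

Given $(E,G,W)$, the later rounds of the copies are independent. By Lemma 1 and (F1), each copy adds at most $\omega^2t_\ell^2$ information about $G$. Since $t_{\ell-1}\le t_\ell$,
$$I(G;W,X\mid E)\le5m\omega^2t_\ell^2.\tag{11}$$

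**Step 4: using the induction hypothesis.** In copy $j$, apply the Claim for $\ell+1$ and the seed $G$. The resulting list is determined by $(E,U^j,Y_{<\ell},Y_\ell^j,Z_{\ell+1}^{+,j})$, and hence by $(E,W)$. Let $\hat x^j$ be its point nearest to $x^j$, and define $\hat X$ and $\hat P$ accordingly. Then
$$I(G;\hat X\mid E)\le I(G;W\mid E)+mb,\qquad\mathbb E\|X-\hat X\|_F^2\le m\theta_{\ell+1}^2 .$$

We always have $\|\hat P\|_F^2\le m$ and $\|X-\hat X\|_F^2\le4m$. So (F3), (F4) and $p\theta_{\ell+1}^2\ge1$ give
$$\mathbb E\|M\hat P\|_F^2\le Cmp,\qquad\mathbb E\|M(P-\hat P)\|_F^2\le Cmp\,\theta_{\ell+1}^2 .$$

The matrix $M$ is part of $E$, and $G$ is independent of $E$. Apply Lemma 2 to $M\hat P$ using (10), and to $M(P-\hat P)$ using (11). This gives
$$|\mathbb E\langle MP,G\rangle|\le Cm\sqrt p\,\omega t_\ell\left(\frac1{\sqrt m}+\frac{t_{\ell-1}}{t_\ell}+\frac{\sqrt b}{\omega t_\ell}+\theta_{\ell+1}\right).$$
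By the choice of parameters and (5), each term in parentheses is at most $\theta_{\ell+1}$. By (4), $q\omega t_\ell=\pi_\ell\sqrt p/\gamma\le K\sqrt p/R^2$. Summing over the groups,
$$\sum_{i=1}^q|\mathbb E\langle MP,G_i\rangle|\le CmpK\theta_{\ell+1}/R^2.\tag{12}$$

Insert (9) and (12) into (8), and use $k\ge p/(4r)$:
$$\frac{\mathbb E\operatorname{tr}P}m\le Cr^2\left(R+\frac{K\theta_{\ell+1}}{R^3}\right)=Cr^2\theta_\ell^2\left(\frac1K+K^4\theta_\ell^2\right)\le\frac{\theta_\ell^2}2.\tag{13}$$
The last step uses $\theta_\ell\le K^{-3}$ and that $K/r^2$ is large.

**Step 5: building the list.** Let $s_j=\mathrm{dist}(x^j,\mathrm{span}(x^1,\dots,x^{j-1}))$. Pairing $X$ with its Gram–Schmidt vectors gives $\sum_js_j\le\operatorname{tr}P$. By exchangeability, $\mathbb Es_j$ is nonincreasing in $j$. Since $s_m\le1$, inequality (13) gives $\mathbb Es_m^2\le\theta_\ell^2/2$.

Let $\mathcal L$ be a $(\theta_\ell/2)$-net of the unit ball of $\mathrm{span}(x^1,\dots,x^{m-1})$. It can be chosen with at most $(1+4/\theta_\ell)^m\le e^b$ points. Given $\mathcal C$, the original output $x$ is independent of $x^1,\dots,x^{m-1}$ and has the same law as $x^m$. By Pythagoras,
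$$\mathbb E\,\mathrm{dist}(x,\mathcal L)^2\le\theta_\ell^2/2+\theta_\ell^2/4 .$$
This list is a function of $\mathcal C$ and of auxiliary randomness independent of the original experiment. Fix a value of that randomness for which the bound holds. This proves the Claim, and with it the theorem. ∎

**Corollary 1.** *Let $\gamma\to0$ with $p\ge\gamma^{-4}$. For convex Lipschitz losses, with or without 1-smoothness, $\Theta(\log\log(1/\gamma))$ rounds are necessary and sufficient for risk $O(\gamma)$. The same holds for risk $\gamma\,\mathrm{polylog}(1/\gamma)$.*

*Proof.* With $r=\lceil\log_2\log_2(1/\gamma)\rceil$, Theorem 2 gives risk at most $34\gamma$. With $r\le\frac14\log_2\log_2(1/\gamma)$, Theorem 3 gives risk at least $\gamma\exp(\Omega(\log^{1/6}(1/\gamma)))$. ∎

**Remark 2.** For every fixed $r$, Theorems 2 and 3 show that $4r+4$ rounds are polynomially better than $r$ rounds. Adaptivity therefore produces an infinite hierarchy among Gaussian mechanisms.

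### 3.4 Discussion

We compare the three perturbation methods in light of these results, and then place the lower bounds among earlier ones.

*Output perturbation* is minimax optimal among one-round Gaussian mechanisms. This class includes any solver whose sensitivity is bounded for every random seed, followed by Gaussian noise. It also includes noisy sufficient statistics, and noisy linear queries followed by projection [Nikolov et al., 2013]. Any fixed noise covariance is covered by whitening the statistic.

*Gradient perturbation* escapes Theorem 1 because later steps see the earlier noise and can correct it. This confirms, in a minimax sense, the explanation proposed by Yu et al. [2020]. Theorem 3 shows that no constant number of corrections suffices.

*Objective perturbation* lies outside Definition 1. It computes with the data after drawing noise that stays secret, and it attains the optimal rate under additional assumptions on the Hessians [Kifer et al., 2012; Bassily et al., 2014]. We claim no separation from it. The exponential mechanism, and methods whose privacy relies on amplification by subsampling, are also outside the model.

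*Earlier lower bounds on interaction* concern different models. Smith et al. [2017], Dagan and Feldman [2020] and Joseph et al. [2020] study local privacy, where each message is computed from one record. Menart and Nikolov [2025] study private gradient oracles. In our model a single statistic may solve the entire optimization problem.

Our proofs borrow the information bounds for concentrated privacy from Bun and Steinke [2016]. Identity (8) is a matrix form of the fingerprinting method [Bun et al., 2014; Dwork et al., 2015]. These tools by themselves do not distinguish one round from many. The dependence on rounds comes from the shared noise in (3) and (10), and from the induction on lists.

## 4 Conclusion

In high-dimensional convex DP-ERM, no way of adding Gaussian noise once improves on output perturbation, and the optimal rate requires $\Theta(\log\log(1/\gamma))$ adaptive injections.

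Three questions remain open. For $r\ge2$, our bounds have the same form but different bases, 2 and 10, so the exact exponent is unknown. Our lower bounds need $p\gtrsim\gamma^{-4}$. Finally, our hard losses have Hessians of large rank, so they do not settle the case of generalized linear models.

## References

- H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 1981.
- R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
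- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.
- M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.
- D. Kifer, A. Smith, and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. *COLT*, 2012.
- A. Lowy and M. Razaviyayn. Output perturbation for differentially private convex optimization: Faster and more general. arXiv:2102.04704, 2021.
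- M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- A. Smith, A. Thakurta, and J. Upadhyay. Is interaction necessary for distributed private learning? *IEEE Symposium on Security and Privacy*, 2017.
- D. Yu, H. Zhang, W. Chen, J. Yin, and T.-Y. Liu. Gradient perturbation is underrated for differentially private convex optimization. *IJCAI*, 2020. arXiv:1911.11363.
- J. Zhang, K. Zheng, W. Mou, and L. Wang. Efficient private ERM for smooth objectives. *IJCAI*, 2017.
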